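\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\title{Dimension Reduction of Independence Preserving\\ Embeddings via Residual Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An independence preserving embedding represents conditional independence of random variables by partial orthogonality of vectors. Jiang, Aragam and Veitch proved that such embeddings exist, and that they can be compressed while the partial orthogonalities given by Markov boundaries are kept up to an error $\eps$. We give a short, self-contained proof of their dimension reduction theorem. Under a Gaussian random projection, the squared length of a residual is a scaled chi-squared variable. The textbook proof of the Johnson--Lindenstrauss lemma therefore preserves inner products and partial orthogonalities at once, with no matrix perturbation theory. The same proof improves the theorem: for $n$ vectors, dimension $\lceil 20\log(2n)/\eps^2\rceil$ suffices, whereas the original dimension depends on the spectrum of the Gram matrix and grows faster than exponentially in the size of the Markov boundaries. A direct proof of existence is also included.
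\end{abstract}

\section{Introduction}

The subject of this paper is how the independence structure of an embedding behaves under compression. Two vectors are \emph{partially orthogonal} given a set $M$ if they become orthogonal once their components in the span of $M$ are removed. Jiang, Aragam and Veitch \cite{JAV23} use this relation to model independence between meanings of words, and they construct embeddings in which it reflects the conditional independences of a distribution. Their construction spends one dimension on each variable, which leads to the question: \emph{Why does partial orthogonality survive in a space of much smaller dimension?}

Their answer, and the main technical result of their paper, is the dimension reduction theorem restated as Theorem~\ref{thm:main} below. Its proof starts with a Johnson--Lindenstrauss map, which perturbs each entry of the Gram matrix slightly. It writes the inner product of two residuals as a ratio of determinants by Schur's formula, and then bounds the numerator and denominator separately, using two forms of Weyl's inequality and a determinant perturbation theorem of Ipsen and Rehman \cite{IR08}. If the largest Markov boundary has size $r$ and the Gram matrix has least eigenvalue $\lambda_1$, the resulting dimension is at least $(r+1)^{4r}\lambda_1^{-2r}\log(2n)/\eps^2$.

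Our starting point is that this second stage can be dropped. The usual proof of the Johnson--Lindenstrauss lemma uses one fact about a Gaussian map into $\R^k$: the squared length of the image of a vector is a scaled chi-squared variable with $k$ degrees of freedom. The squared length of a \emph{residual} has the same law, with fewer degrees of freedom. Residual inner products are therefore preserved up to a known factor and a small error. When the original inner product is zero, the factor does not matter.

\paragraph{Contributions}
\begin{enumerate}
\item We prove the dimension reduction theorem, together with the Johnson--Lindenstrauss guarantee for the same map, from a chi-squared tail bound, polarization and a union bound. The whole proof consists of Lemmas~\ref{lem:polar} and~\ref{lem:gauss} and two paragraphs in Section~\ref{sec:dim}.
\item The argument removes $r$ and the spectrum from the dimension, and does not need linear independence (Theorem~\ref{thm:strong}). It also bounds cosine similarities of residuals in dimension $O(r+\eps^{-2}\log n)$ (Proposition~\ref{prop:cos}).
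\item The original proof applies to every Johnson--Lindenstrauss map, random or not. We recover this in a few lines, with $(r+2)/\lambda_1$ in place of the original constant (Proposition~\ref{prop:det}).
\end{enumerate}
So that no step rests on a lemma from elsewhere, we also prove the results of \cite{JAV23} on projections onto Markov boundaries (Proposition~\ref{prop:proj}) and on existence of the embeddings (Section~\ref{sec:exist}). Those two arguments are standard in substance.

\paragraph{Related work}
The ingredients are classical. That projecting out $m$ variables costs exactly $m$ degrees of freedom is Fisher's observation on sample partial correlations \cite{Fis24}. Kalisch and B\"uhlmann \cite{KB07} combine it with a union bound to analyze structure learning. For Gaussian sketches of least squares problems, the same distributional fact appears in \cite[Section~3.1]{AAR17} and \cite[Section~2.3]{BA23}. The scheme of a chi-squared tail bound followed by a union bound comes from the proofs of the Johnson--Lindenstrauss lemma \cite{JL84} in \cite{IM98,DG03}. Magen \cite{Mag02} preserves distances to the affine hulls of all small subsets, at the price of multiplying the dimension by the subset size. The minimization step in Proposition~\ref{prop:det} is the usual one for sketched least squares \cite{Sar06}, and related estimates occur in compressed sensing \cite{DW10}. What we add is the use of these ideas to prove and sharpen the theorem of \cite{JAV23}, for which we know of no earlier proof besides the original.

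For existence, \cite{JAV23} invoke a theorem of Ln\v{e}ni\v{c}ka and Mat\'u\v{s} \cite{LM07}. We prove what is needed by the walk-sum expansion \cite{MJW06}. The absence of cancellation that we use is known as faithfulness of Gaussians whose precision matrix is an M-matrix \cite{SH14}. The description of Markov blankets through projections underlies the neighborhood lattice of \cite{AAZ17}.

\section{Partial Orthogonality and Markov Boundary}

\subsection{Residuals}

For a finite set $M$ in a Euclidean space, let $P_M$ be the orthogonal projection onto $\spn M$, and let $P_M^\perp=I-P_M$. The \emph{residual} of $x$ given $M$ is $P_M^\perp x$. We write
\[
\ip{x}{y}_M=\ip{P_M^\perp x}{P_M^\perp y}=\ip{P_M^\perp x}{y},
\qquad
\|x\|_M=\|P_M^\perp x\|=\min_{w\in x+\spn M}\|w\|.
\]
Thus $\ip{\cdot}{\cdot}_M$ is a symmetric bilinear form, $\|x\|_M\le\|x\|$, and $M=\emptyset$ gives the ordinary inner product. Vectors $x$ and $y$ are \emph{partially orthogonal given $M$} if $\ip{x}{y}_M=0$. Two sets are partially orthogonal given $M$ if this holds for every $x$ in the first and $y$ in the second. We abbreviate $g(x)$ and $g(M)$ to $gx$ and $gM$. Logarithms are natural.

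\subsection{Markov boundaries}

Let $U$ be a finite set of vectors and $u\in U$. A set $M\subseteq U\setminus\{u\}$ is a \emph{Markov blanket} of $u$ if $\ip{u}{v}_M=0$ for all $v\in U\setminus(\{u\}\cup M)$. The inclusion-minimal blankets are the \emph{Markov boundaries} of $u$.

\begin{proposition}\label{prop:proj}
A set $M\subseteq U\setminus\{u\}$ is a Markov blanket of $u$ if and only if $P_Mu=P_{U\setminus\{u\}}u$.
\end{proposition}

\begin{proof}
The vector $u-P_Mu$ is always orthogonal to $M$, so $M$ is a blanket exactly when $u-P_Mu$ is orthogonal to all of $U\setminus\{u\}$. Since $P_Mu\in\spn(U\setminus\{u\})$, this is the defining property of the projection onto that span.
\end{proof}

In particular, all boundaries of $u$ give the same projection, which is $u$ itself when $u\in\spn(U\setminus\{u\})$. These are the theorem and corollary of \cite[Section~3]{JAV23}. If $U$ is linearly independent, the boundary is unique: it consists of the vectors with nonzero coefficient in $P_{U\setminus\{u\}}u$.

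\section{Residuals of Projected Embeddings}

\subsection{From Lengths to Inner Products}

We will ask a linear map $g$ to preserve the squared length of a residual, up to a scale $\theta$ and an error $\delta\ge0$:
\begin{equation}\label{eq:len}
\Big|\,\|gz\|_{gM}^2-\theta\|z\|_M^2\,\Big|\le\delta\|z\|_M^2 .
\end{equation}
Two such conditions control one inner product.

\begin{lemma}\label{lem:polar}
Let $g$ be linear and let $u,v$ be unit vectors. If \eqref{eq:len} holds for $z=u+v$ and $z=u-v$, then
\[
\big|\ip{gu}{gv}_{gM}-\theta\ip{u}{v}_M\big|\le\delta .
\]
\end{lemma}

\begin{proof}
The form $B(x,y)=\ip{gx}{gy}_{gM}-\theta\ip{x}{y}_M$ is symmetric and bilinear, so
\[
4|B(u,v)|=|B(u+v,u+v)-B(u-v,u-v)|\le\delta\big(\|u+v\|^2+\|u-v\|^2\big)=4\delta.\qedhere
\]
\end{proof}

\subsection{Residual Lengths under Gaussian Maps}

A \emph{Gaussian map} $g:\R^d\to\R^k$ is a random matrix with independent $N(0,1/k)$ entries. For finite $M\subset\R^d$, put
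\[
\theta_M=\max\Big\{1-\frac{\dim\spn M}{k},\,0\Big\},
\qquad\text{so that }\theta_\emptyset=1 .
\]

\begin{lemma}\label{lem:gauss}
Fix $z\in\R^d$, a finite set $M\subset\R^d$ and $\delta\in(0,1)$. A Gaussian map violates \eqref{eq:len} with $\theta=\theta_M$ with probability at most $2e^{-k\delta^2/8}$.
\end{lemma}

\begin{proof}
Adding an element of $\spn M$ to $z$ changes neither side of \eqref{eq:len}, and $z=0$ is trivial. So we may assume that $z$ is a unit vector orthogonal to $M$. Then $gz\sim N(0,I/k)$ is uncorrelated with, hence independent of, the jointly Gaussian family $(gm)_{m\in M}$. Condition on that family. Now $P_{gM}^\perp$ is a fixed orthogonal projection. Its rank is almost surely $\ell=k\theta_M$, because $g$ sends an orthonormal basis of $\spn M$ to independent $N(0,I/k)$ vectors. Hence $X=k\|gz\|_{gM}^2$ is a sum of $\ell$ squares of independent standard normal variables, and \eqref{eq:len} reads $|X-\ell|\le\delta k$.

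The rest is the usual chi-squared tail bound. Since $\ell\le k$ and $-y-\log(1-y)\le y^2$ for $|y|\le1/2$,
\[
\mathbb{E}\,e^{s(X-\ell)}=\Big(\frac{e^{-2s}}{1-2s}\Big)^{\ell/2}\le e^{2ks^2}
\qquad\text{for }|s|\le 1/4 .
\]
Markov's inequality with $s=\pm\delta/4$ bounds each tail by $e^{k\delta^2/8-k\delta^2/4}=e^{-k\delta^2/8}$.
\end{proof}

\section{Independence Preserving Embeddings (IPE)}

Let $V$ be a set of $n$ random variables with joint distribution $\mathcal{P}$. Following \cite{JAV23}, a map $f:V\to\R^d$ is an \emph{IPE map} if every partial orthogonality among the images of three disjoint subsets of $V$ is a conditional independence under $\mathcal{P}$. It is \emph{faithful} if the converse holds too. We first construct such maps with $d=n$ and then reduce the dimension. The second step does not depend on the first.

\subsection{Existence of IPE Maps}\label{sec:exist}

A simple graph $G$ on $V$ is an \emph{I-map} of $\mathcal{P}$ if each of its separations is a conditional independence, and $\mathcal{P}$ is \emph{faithful} to $G$ if there are no others. The complete graph is an I-map, so a minimal I-map exists.

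Let $A$ be the adjacency matrix of $G$, let $K=I+tA$, and let $K_S$ be the principal submatrix on $S\subseteq V$. Call $t\in\R$ \emph{perfect} if, for every nonempty $S$, the matrix $K_S$ is invertible and $(K_S^{-1})_{ab}=0$ exactly when no path inside $S$ joins $a$ to $b$. Here $K_S^{-1}$ is the inverse of $K_S$, and each vertex is joined to itself.

\begin{theorem}[{\cite{LM07}; \cite[Section~4.1]{JAV23}}]\label{thm:exist}
Let $G$ be a simple graph on $V$.
\begin{enumerate}
\item[(a)] All but finitely many $t\in\R$ are perfect. Every $t\in(-1/n,0)$ is perfect and makes $K$ positive definite.
\item[(b)] Suppose $t$ is perfect and $K$ is positive definite, and let $f:V\to\R^n$ have Gram matrix $K^{-1}$. If $G$ is an I-map of $\mathcal{P}$, then $f$ is an IPE map. If $\mathcal{P}$ is faithful to $G$, then $f$ is faithful.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exist}.

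\begin{remark}
The embedding of \cite{JAV23} consists of the rows of $Q\Lambda^{1/2}$, where $K^{-1}=Q\Lambda Q^{T}$ is a spectral decomposition, so its Gram matrix is $K^{-1}$. Positive definiteness is implicit there, since it is needed for $\Lambda^{1/2}$ to be real.
\end{remark}

\subsection{Dimension Reduction of IPE Maps}\label{sec:dim}

We now come to the main theorem.

\begin{theorem}[{\cite[Section~4.2]{JAV23}}]\label{thm:main}
Let $U=\{u_1,\dots,u_n\}\subset\R^n$ consist of unit vectors whose Gram matrix $\Sigma$ has least eigenvalue $\lambda_1>0$. Let $M_i$ be the Markov boundary of $u_i$, and let $r=\max_i|M_i|$. For $\eps\in(0,1)$, set
\[
C=(r+1)^3\Big(\frac{2\lambda_{\max}(\Sigma)+2(r+1)^2}{\lambda_1}\Big)^{r},
\quad
\eps'=\min\Big\{\frac12,\frac{\eps}{C},\frac{\lambda_1}{2r^2}\Big\},
\quad
k=\Big\lceil\frac{20\log(2n)}{(\eps')^2}\Big\rceil,
\]
where $\lambda_1/0=\infty$. Then there is a linear map $g:\R^n\to\R^k$ such that
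\begin{align}
|\ip{gu_i}{gu_j}-\ip{u_i}{u_j}|&\le\eps' &&\text{for all } i,j, \label{eq:jl}\\
|\ip{gu_i}{gu_j}_{gM_i}|&\le\eps &&\text{whenever } u_j\notin\{u_i\}\cup M_i. \label{eq:goal}
\end{align}
\end{theorem}

\begin{remark}
The statement printed in \cite{JAV23} asks only for a map satisfying \eqref{eq:goal}, which the zero map does. The map in their proof is linear and satisfies \eqref{eq:jl}. We include both properties, since they give the theorem its content.
\end{remark}

We prove a stronger statement, in which the conditioning sets are arbitrary.

\begin{theorem}\label{thm:strong}
Let $n\ge2$, let $u_1,\dots,u_n\in\R^d$ be unit vectors, and let $M_1,\dots,M_n\subset\R^d$ be finite sets. Let $\delta\in(0,1)$ and $k\ge20\log(2n)/\delta^2$. With probability greater than $1-\sqrt{2/n}$, and so with positive probability, a Gaussian map $g:\R^d\to\R^k$ satisfies
\[
\big|\ip{gu_i}{gu_j}_{gM}-\theta_M\ip{u_i}{u_j}_M\big|\le\delta
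\qquad\text{for all } i,j \text{ and } M\in\{\emptyset,M_i\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:polar}, it is enough that \eqref{eq:len} hold with $\theta=\theta_M$ for all $z=u_i\pm u_j$ and $M\in\{\emptyset,M_i\}$. Omitting the trivial cases $z=u_i-u_i$ leaves fewer than $4n^2$ conditions. By Lemma~\ref{lem:gauss}, the probability that one of them fails is less than
\[
8n^2e^{-k\delta^2/8}\le 8n^2(2n)^{-5/2}=\sqrt{2/n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $n=1$ take a linear isometry. Otherwise apply Theorem~\ref{thm:strong} with $\delta=\eps'$. The case $M=\emptyset$ is \eqref{eq:jl}. If $u_j\notin\{u_i\}\cup M_i$, then $\ip{u_i}{u_j}_{M_i}=0$, so the case $M=M_i$ bounds the left side of \eqref{eq:goal} by $\eps'$. Finally, $\eps'\le\eps$ because $C\ge1$.
\end{proof}

Taking $\delta=\eps$ instead gives \eqref{eq:goal} in dimension $\lceil20\log(2n)/\eps^2\rceil$, with all inner products preserved to within $\eps$.

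The size of the boundaries still matters in one respect. If $M_i$ spans $k$ or more dimensions, then $gM_i$ almost surely spans $\R^k$ and the residuals vanish. A dimension linear in $r$ prevents this, and makes the residuals nearly orthogonal even after normalization.

\begin{proposition}\label{prop:cos}
Let $U$, $M_i$, $r$ and $\eps$ be as in Theorem~\ref{thm:main}, with $n\ge2$. For every integer $k\ge\max\{2r,\,320\log(2n)/\eps^2\}$, there is a linear map $g:\R^n\to\R^k$ that preserves inner products on $U$ to within $\eps/4$ and has the following property. Whenever $u_j\notin\{u_i\}\cup M_i$, the residuals of $gu_i$ and $gu_j$ given $gM_i$ are nonzero, and their cosine similarity lies in $[-\eps,\eps]$.
\end{proposition}

The proof in \cite{JAV23} shows, more precisely, that \eqref{eq:jl} implies \eqref{eq:goal}. Residual lengths give this implication as well.

\begin{proposition}\label{prop:det}
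Let $U$ and $\lambda_1$ be as in Theorem~\ref{thm:main}, and let $g$ be any map from $U$ to a Euclidean space with $|\ip{gu_a}{gu_b}-\ip{u_a}{u_b}|\le\eta$ for all $a,b$. Then for all $u,v\in U$ and $M\subseteq U$,
\[
\big|\ip{gu}{gv}_{gM}-\ip{u}{v}_M\big|\le\frac{(|M|+2)\,\eta}{\lambda_1}.
\]
In particular, \eqref{eq:jl} implies \eqref{eq:goal}.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:dim}.

\section{Conclusion}

A Gaussian map preserves partial orthogonality for the same reason that it preserves orthogonality: squared residual lengths have a scaled chi-squared law. This yields the dimension reduction theorem for IPE without determinants or eigenvalue estimates, in a dimension that depends only on $n$ and $\eps$. The union bound covers the Markov boundaries, which are fixed before the map is drawn. Proposition~\ref{prop:det} covers all small conditioning sets at once, at the cost of a dependence on $\lambda_1$.

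\appendix

\section{Additional Proofs}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Existence of IPE Maps}\label{app:exist}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
(a) For $t\in(-1/n,0)$, the operator norm of $tA_S$ is less than one. So $K_S$ is positive definite and
\[
(K_S^{-1})_{ab}=\sum_{m\ge0}|t|^m\,\big((A_S)^m\big)_{ab}.
\]
The coefficient of $|t|^m$ counts walks of length $m$ from $a$ to $b$ inside $S$. The sum therefore vanishes exactly when there is no such walk of any length, so $t$ is perfect.

For general $t$, Cramer's rule gives $(K_S^{-1})_{ab}=p_{S,a,b}(t)/q_S(t)$, where $p_{S,a,b}$ and $q_S(t)=\det K_S$ are polynomials and $q_S(0)=1$. By the case just treated, $p_{S,a,b}$ is the zero polynomial exactly when no path inside $S$ joins $a$ to $b$. Every $t$ that avoids the finitely many roots of the $q_S$ and of the nonzero $p_{S,a,b}$ is thus perfect.

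(b) Fix $D\subsetneq V$ and put $S=V\setminus D$. Since $f$ has Gram matrix $K^{-1}$, the vectors $w_a=\sum_{c\in V}K_{ac}f(c)$ satisfy $\ip{w_a}{f(b)}=I_{ab}$. In particular, $w_a$ is orthogonal to $f(D)$ for $a\in S$. So for $a,b\in S$,
\[
I_{ab}=\ip{w_a}{f(b)}_{f(D)}=\sum_{c\in S}K_{ac}\,\ip{f(c)}{f(b)}_{f(D)},
\]
where the terms with $c\in D$ have dropped out because their residuals are zero. Hence $\ip{f(a)}{f(b)}_{f(D)}=(K_S^{-1})_{ab}$, which vanishes exactly when $D$ separates $a$ from $b$. Both separation and partial orthogonality hold for two sets if and only if they hold for all pairs of their elements. The partial orthogonalities of $f$ are therefore exactly the separations of $G$, which gives both claims.
\end{proof}

\subsection{Variants of Dimension Reduction}\label{app:dim}

\begin{proof}[Proof of Proposition~\ref{prop:cos}]
Put $\delta=\eps/4$, so that $k\ge20\log(2n)/\delta^2$. Let $x_i$ be the residual of $u_i$ given $M_i$, scaled to unit length. For $u_j\notin\{u_i\}\cup M_i$, let $y_{ij}$ be the residual of $u_j$ given $M_i$, scaled in the same way. These residuals are nonzero because $U$ is linearly independent.

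Impose \eqref{eq:len}, with $\theta=\theta_M$, in the following cases:
\begin{itemize}
\item $M=\emptyset$, and $z=u_i+u_j$ with $i\le j$ or $z=u_i-u_j$ with $i<j$;
\item $M=M_i$, and $z$ is one of $x_i$, $y_{ij}$, $x_i+y_{ij}$, $x_i-y_{ij}$.
\end{itemize}
There are at most $n^2+n+3n(n-1)<4n^2$ conditions. As in Theorem~\ref{thm:strong}, a Gaussian map satisfies them all with positive probability. By Lemma~\ref{lem:polar}, such a map preserves inner products on $U$ to within $\delta$. Since $\ip{x_i}{y_{ij}}_{M_i}=0$, it also satisfies $|\ip{gx_i}{gy_{ij}}_{gM_i}|\le\delta$. From $k\ge2r$ we get $\theta_{M_i}\ge1/2$, so $\|gx_i\|_{gM_i}^2$ and $\|gy_{ij}\|_{gM_i}^2$ are both at least $\theta_{M_i}-\delta\ge1/4$. The residuals of $gx_i$ and $gy_{ij}$ are thus nonzero, with cosine at most $4\delta=\eps$ in absolute value. They are positive multiples of the residuals of $gu_i$ and $gu_j$.
\end{proof}

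\begin{proof}[Proof of Proposition~\ref{prop:det}]
Extend $g$ linearly from the basis $U$, and put $\delta=(|M|+2)\eta/\lambda_1$. If $w=\sum_ac_au_a$ has at most $|M|+2$ nonzero coefficients, then
\[
\big|\|gw\|^2-\|w\|^2\big|\le\eta\Big(\sum_a|c_a|\Big)^2\le(|M|+2)\,\eta\sum_ac_a^2\le\delta\|w\|^2 .
\]
For $z=u\pm v$, this applies to every $w\in z+\spn M$. Minimizing over such $w$ gives
\[
(1-\delta)\|z\|_M^2\le\|gz\|_{gM}^2\le(1+\delta)\|z\|_M^2,
\]
where the lower bound is trivial if $\delta>1$. This is \eqref{eq:len} with $\theta=1$, and Lemma~\ref{lem:polar} gives the stated bound.

For the last claim, take $\eta=\eps'\le\eps/C$. If $r\ge1$, then $\lambda_1\le1$ gives $C\ge(r+1)^3/\lambda_1\ge(r+2)/\lambda_1$, so the bound for $M=M_i$ is at most $\eps$. If $r=0$, then every $M_i$ is empty and \eqref{eq:goal} follows directly from \eqref{eq:jl}.
\end{proof}

\end{document}
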